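# RANDOM METRIC ENTROPY AND CUMULATIVE RELATIVE ENTROPY RISK FOR ARBITRARY STOCHASTIC PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $\{P_\theta:\theta\in\Theta\}$ be a dominated family of stochastic processes. One of them generates $Y_1,Y_2,\ldots$, and a statistician predicts each observation from its predecessors under relative entropy loss. For independent, identically distributed observations that satisfy a tail condition, Haussler and Opper bounded the cumulative risk in terms of Hellinger distance, to within a logarithmic factor. They asked what can be said without the tail condition, and without independence.

We answer both questions with one explicit metric on $\Theta$, measured along the observed path. For every family, prior and sample size, the mutual information between parameter and observations lies between $1/4$ and $5$ times the expected negative logarithm of the Laplace transform of the squared distance. The minimax risk is determined up to universal constants by a corresponding metric entropy. Both equivalences also hold along individual paths, uniformly in time, and both become asymptotic equalities when the entropy varies slowly. No stationarity, mixing, smoothness or bound on likelihood ratios is assumed. A random metric is unavoidable: two families can agree in all their pairwise divergences while one has bounded risk and the other has risk of order $n$.

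**1. Introduction.** A guiding principle of statistics and of universal coding is that the cost of learning a model is governed by its metric entropy. Haussler and Opper [9] established this principle for cumulative relative entropy risk. They placed the mutual information between a parameter and an independent sample between two Laplace transforms of the squared Hellinger distance. They then obtained the minimax risk by equating the $\varepsilon$-entropy of the model with $n\varepsilon^2$.

Most of the sequences that one wants to compress or predict are dependent, and many are not even ergodic. What can be learned from such a sequence depends on where it happens to go, and where it goes depends on the unknown parameter. We show that no fixed distance between pairs of laws can describe the risk in this situation.

The principle nevertheless holds in full generality, provided that distance is measured on the data. At each step two processes issue two forecasts. We charge the squared Hellinger distance between the forecasts, together with a symmetric penalty for their disagreement about the outcome that occurred. The square root of the total charge is a pseudometric. We prove that the loss of a Bayes strategy is equivalent to the Laplace transform of this total charge, in the sense of Theorem 1. We also prove that every strategy yields a net in the model, and every net yields a strategy, with comparable costs at every parameter value.

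Sections 2 and 3 define the metric and the risks and review earlier work. The bounds on mutual information are proved in Section 4. Section 5 contains examples, and Section 6 treats almost sure growth. The minimax risk is characterized in Section 7, and Section 8 lists some remaining problems.

**2. Definitions, notation and assumptions.** Let $Y$ be a complete separable metric space with a $\sigma$-finite measure $\nu$. A *process* $P$ is a sequence of jointly measurable conditional probability densities $p_t(y\,|\,y^{t-1})$ with respect to $\nu$, defined for all histories. We write $P^n$ for the law of $Y^n=Y_1,\ldots,Y_n$ and abbreviate $p_t(\cdot\,|\,Y^{t-1})$ to $p_t$. Nothing below changes if $\nu$ is replaced by a kernel that depends on the past. Covariates and adaptively chosen actions may therefore be included among the observations.

The index set $\Theta$ is arbitrary. Whenever a prior is used, $\Theta$ is a measurable space and the densities are also jointly measurable in $\theta$. There are no other assumptions. In the arguments of a function we often write $\theta$ for $P_\theta$.

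For $a,b>0$, let
$$\psi(a,b)=\log\frac{a+b}{2\sqrt{ab}}=\log\cosh\Big(\frac12\log\frac ab\Big).$$
Put $\psi(0,0)=0$ and $\psi(a,0)=\psi(0,a)=\infty$.

DEFINITION 1. The *Hellinger process* $h_n^2$ and the *path distance* $d_n$ between processes $P$ and $Q$ are given by
$$h_n^2(P,Q)=\sum_{t=1}^n\int\big(\sqrt{p_t}-\sqrt{q_t}\big)^2\,d\nu,\qquad d_n^2(P,Q)=h_n^2(P,Q)+\sum_{t=1}^n\psi\big(p_t(Y_t),q_t(Y_t)\big).$$

Both are functions of $Y^n$ and are nondecreasing in $n$. On every path, $d_n$ is a pseudometric with values in $[0,\infty]$. Indeed, $\tanh(x)/x$ decreases on $(0,\infty)$, and hence so does $x^{-2}\log\cosh x$. The increasing function $\sqrt{\log\cosh x}$ is therefore subadditive, and the triangle inequality follows from Minkowski's inequality.

Logarithms are natural. We write $f\asymp g$ when $f/g$ is bounded away from $0$ and $\infty$, and $f\sim g$ when $f/g\to1$. Lower-order terms are collected in the increasing concave function
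$$\kappa(u)=u+3\log(1+u)+10,\qquad 0\le u\le\infty .$$

Two standard inequalities are used repeatedly. By Ville's inequality, a nonnegative supermartingale that starts at $1$ ever reaches $e^\gamma$ with probability at most $e^{-\gamma}$. The other is the variational inequality for relative entropy,
$$E_PF\le D_{KL}(P\|Q)+\log E_Qe^F. \tag{1}$$

**3. Statement of the problem: the game of predicting a stochastic process.** Nature selects $\theta^*\in\Theta$ and generates the observations from $P_{\theta^*}$. Before each observation, the statistician announces a density for it. A *strategy* is thus simply a process $Q$. Its *regret* against the true process $P$ is
$$r_n(P,Q)=\sum_{t=1}^n\log\frac{p_t(Y_t)}{q_t(Y_t)},$$
which takes values in $(-\infty,\infty]$ almost surely under $P$. The *risk* is the expected regret, $D_{KL}(P^n\|Q^n)$. The *minimax risk* is
$$R_n=\inf_Q\sup_{\theta\in\Theta}D_{KL}(P_\theta^n\|Q^n).$$
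If Nature's choice is a random variable $\Theta^*$ with prior $\mu$, the average risk is minimized by the mixture $M=\int P_\theta\,d\mu(\theta)$. The minimum is the mutual information $I(\Theta^*;Y^n)$, which is at most $R_n$.

For independent observations, upper bounds in terms of prior mass go back to Barron [1]. The entropy bounds of Haussler and Opper [9] and Yang and Barron [23] match their lower bounds when relative entropy is comparable with a squared metric. This gives complete answers for Gaussian shifts (Mourtada [16]) and for certain classes of Gaussian mixtures (Jia, Polyanskiy and Wu [13]). Hosseini and Santhanam [10] characterize sublinear risk for independent observations on a countable alphabet. At the opposite extreme, for noise-free labels, the regret is exactly the negative logarithm of the prior mass of the hypotheses consistent with the data [8].

For dependent observations, lower bounds in parametric models were given by Rissanen [19] and by Ploberger and Phillips [17]. Merhav and Feder [15] showed that capacity is a lower bound at most parameter values of a general family. Covers in which the approximating element may depend on the path are familiar in online learning [18], and [4] uses the mass that a fixed measure gives to pathwise balls. Such covers are applied to logarithmic loss in [12] and [22], where the labels are chosen by an adversary. Closest to our Section 7 is the work of Ryabko [20]. He proved that, on a finite alphabet, a family that admits a strategy with sublinear risk also admits a countable mixture with sublinear risk. He also showed that separability in asymptotic relative entropy is sufficient for this but not necessary.

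We know of no earlier metric characterization of the Bayes or minimax risk, up to universal constants, that applies to all families of processes.

**4. Bounds on mutual information and on the regret along a path.** Fix a prior $\mu$ with mixture $M$. For a process $P$ and $s>0$, let
$$\Lambda_n(P,s)=-\log\int_\Theta\exp\big[-s\,d_n^2(P,\theta)\big]\,d\mu(\theta),$$
and write $\Lambda_n(s)=\Lambda_n(\Theta^*,s)$. Probabilities and expectations without subscripts refer to the joint law of $\Theta^*$ and the observations.

This quantity depends only on the prior masses of balls. Let $\varepsilon$ be the infimum of the radii $x$ for which the $d_n$-ball of radius $x$ about $P$ has mass at least $e^{-x^2}$. Splitting the integral at the boundary of a ball gives
$$\varepsilon^2-\log2\le\Lambda_n(P,1)\le2\varepsilon^2 .$$

4.1. *The main bounds.*

THEOREM 1. *Let $s>0$ and $\gamma>0$.*

1. *For every $n$,*
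$$\frac{E\Lambda_n(s)}{1+3s}\le I(\Theta^*;Y^n)\le\Big(1+\frac4s\Big)E\Lambda_n(s).$$

2. *For every process $P$, in the family or not, $D_{KL}(P^n\|M^n)\le(1+4/s)E_P\Lambda_n(P,s)$. With $P$-probability at least $1-e^{-\gamma}$,*
$$r_n(P,M)\le\Big(1+\frac4s\Big)\Lambda_n(P,s)+\frac{4\gamma}s\qquad\text{for all }n.$$

3. *Let $Q$ be any strategy, and put $u_n=r_n(\Theta^*,Q)+2\gamma$. With probability at least $1-2e^{-\gamma}$,*
$$u_n\ge0\quad\text{and}\quad\Lambda_n(s)\le(1+6s)\,\kappa(u_n)\qquad\text{for all }n.$$

The choice $s=1$ gives the constants $1/4$ and $5$.

The proof uses three lemmas. The first compares regret with path distance in both directions. Its Hellinger ingredient is classical [11], and Vovk [21] gave a two-sided comparison with the Hellinger distance on one side and the $\chi^2$-divergence on the other. Here the same metric appears on both sides. Combining a predictable variation with a realized one is an idea taken from self-normalized martingale inequalities [2].

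LEMMA 1. *Let $r_n=r_n(P,Q)$, $d_n=d_n(P,Q)$ and $\lambda>0$. Under $P$, the sequences*
$$\exp\big[d_n^2/3-r_n/2\big]\qquad\text{and}\qquad\exp\big[\lambda r_n-4\lambda(1+\lambda)d_n^2\big],$$
*each defined to be $0$ when $r_n=\infty$, are supermartingales starting at $1$.*

PROOF. Condition on the past and consider one step. Let $p$ and $q$ be the two forecasts, let $H^2=\int(\sqrt p-\sqrt q)^2$, and let $z$ be the value of $q/p$ at an observation drawn from $p$. Write $\psi=\psi(1,z)$. We have $Ez\le1$ and $E\sqrt z=1-H^2/2$.

On $\{z>0\}$, the first sequence is multiplied by
$$e^{(H^2+\psi)/3}\sqrt z=\big(e^{H^2/2}\sqrt z\big)^{2/3}\Big(\frac{1+z}2\Big)^{1/3}.$$
By Hölder's inequality, the mean of the right side is at most $1$.

For the second sequence, put $w=(1-z)/(1+z)$. On $\{z>0\}$,
$$2\psi=-\log(1-w^2)\ge w^2,\qquad-\log z=2\psi+2\log(1+w)\le2\psi+2w .$$
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It follows from $\log(1+x)\ge x-x^2/2$ when $x\ge0$, and from $e^x\le1+x+x^2/2$ when $x\le0$. Taking $x=2\lambda w$ gives
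$$\mathbf 1_{\{z>0\}}\exp\big[-\lambda\log z-(2\lambda+4\lambda^2)\psi\big]\le1+2\lambda w+2\lambda^2w^2. \tag{2}$$
Let $\Delta=\int(p-q)^2/(p+q)$, so that $\Delta\le2H^2$. Then
$$Ew=\int p\,\frac{p-q}{p+q}=\frac\Delta2,\qquad Ew^2\le\Delta .$$
The mean of (2) is therefore at most $\exp[(2\lambda+4\lambda^2)H^2]$. Since $2\lambda+4\lambda^2\le4\lambda(1+\lambda)$, the result follows. □

The second lemma passes from pairs of processes to mixtures.

LEMMA 2. *Let $\lambda,s>0$, and let $\rho_n(\theta)\ge0$ be adapted, jointly measurable, and infinite whenever $r_n(P,\theta)=\infty$. Suppose that for each $\theta$ the sequence*
$$Z_n(\theta)=\exp\big[\lambda r_n(P,\theta)-s(1+\lambda)\rho_n(\theta)\big],$$
*with the convention of Lemma 1, is a supermartingale under $P$ starting at $1$. Put $L_n=-\log\int e^{-s\rho_n}d\mu$. Then $D_{KL}(P^n\|M^n)\le(1+1/\lambda)E_PL_n$. With $P$-probability at least $1-e^{-\gamma}$,*
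$$r_n(P,M)\le(1+1/\lambda)L_n+\gamma/\lambda\qquad\text{for all }n.$$

PROOF. The integral $Z_n=\int Z_n(\theta)\,d\mu$ is also a supermartingale. By Hölder's inequality,
$$e^{-L_n}=\int\big(e^{-r_n(P,\theta)}\big)^{\lambda/(1+\lambda)}Z_n(\theta)^{1/(1+\lambda)}d\mu\le\big(e^{-r_n(P,M)}\big)^{\lambda/(1+\lambda)}Z_n^{1/(1+\lambda)}.$$
Thus $r_n(P,M)\le(1+1/\lambda)L_n+\lambda^{-1}\log Z_n$ whenever $L_n$ is finite. The first assertion follows from $\log Z_n\le Z_n-1$, and the second from Ville's inequality. □

Taking $\lambda=s/4$ and $\rho_n(\theta)=d_n^2(P,\theta)$ proves part 2 of Theorem 1. Averaging over $P=P_{\Theta^*}$ proves the upper bound in part 1.

For the lower bound in part 1, we may assume that $I=I(\Theta^*;Y^n)$ is finite. Given $Y^n$, draw $\tilde\Theta$ from the posterior $\mu_n$, independently of $\Theta^*$. The law of $(\Theta^*,Y^n,\tilde\Theta)$ has relative entropy $I$ with respect to the law in which $\tilde\Theta$ is instead an independent draw from $\mu$. Under the latter law, the first expression in Lemma 1 has mean at most $1$. Hence (1) gives
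$$E\big[d_n^2(\Theta^*,\tilde\Theta)/3-r_n(\Theta^*,\tilde\Theta)/2\big]\le I .$$
Now $r_n(\Theta^*,\tilde\Theta)=r_n(\Theta^*,M)-r_n(\tilde\Theta,M)$ is the difference of two integrable variables with the same law. Its mean is $0$, so $Ed_n^2(\Theta^*,\tilde\Theta)\le3I$. A second application of (1) gives
$$\Lambda_n(s)\le D_{KL}(\mu_n\|\mu)+s\int d_n^2(\Theta^*,\theta)\,d\mu_n(\theta).$$
Taking expectations yields $E\Lambda_n(s)\le I+3sI$.

It remains to prove part 3. For a strategy $Q$ and integers $m\ge1$ and $n\ge0$, consider the random balls
$$G_{m,n}=\{\theta\in\Theta:\ d_n^2(\theta,Q)\le3m/2\}.$$
They shrink as $n$ increases, and their squared $d_n$-diameters are at most $6m$. The next lemma will be used again in Section 7.

LEMMA 3. *Let $\pi$ be a prior, and let $\sigma_1,\sigma_2,\ldots$ be stopping times of the observations such that*
$$(\pi\times Q)\{\sigma_m<\infty,\ \theta\in G_{m,\sigma_m}\}\le e^{-m}\qquad\text{for every }m. \tag{3}$$
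*Draw $\theta$ from $\pi$ and the observations from $P_\theta$. With probability at least $1-2e^{-\gamma}$, the following holds for all $n$. The number $u=r_n(\theta,Q)+2\gamma$ is nonnegative. If it is finite, then*
$$\theta\in G_{m,n}\quad\text{and}\quad n<\sigma_m,\qquad\text{where }m=\lceil u+2\log(1+u)+4\rceil .$$

PROOF. By Lemma 1 and Ville's inequality, outside an event of probability $e^{-\gamma}$ we have $d_n^2(\theta,Q)\le3u/2$ for all $n$. This gives $u\ge0$ and $\theta\in G_{m,n}$.

For each integer $k\ge1$, let $\tau_k$ be the first $n$ such that
$$\sigma_k\le n,\qquad\theta\in G_{k,n},\qquad\prod_{t\le n}p_{\theta,t}(Y_t)\le\frac{e^{k-\gamma}}{(k+1)^2}\prod_{t\le n}q_t(Y_t). \tag{4}$$
The event $\{\tau_k=n\}$ is determined by $\theta$ and $Y^n$. By the last condition in (4), its probability is at most $e^{k-\gamma}(k+1)^{-2}$ times its measure under $\pi\times Q$. Since the balls shrink, $\{\tau_k<\infty\}$ is contained in the event of (3) with $m=k$. Summing over $n$ and $k$, we find that all the $\tau_k$ are infinite outside an event of probability $e^{-\gamma}$.

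The integer $m$ in the statement satisfies $m+1\le6(1+u)$. Hence
$$m-2\log(m+1)\ge u+4-2\log6\ge r_n(\theta,Q)+\gamma .$$
Outside the two exceptional events, the second and third conditions in (4) thus hold with $k=m$. Since $\tau_m=\infty$, the first must fail. □

Apply Lemma 3 with $\pi=\mu$, and let $\sigma_m$ be the first $n$ for which $\mu(G_{m,n})\le e^{-m}$. Condition (3) follows from Fubini's theorem. The lemma places $\Theta^*$ in a set of prior mass greater than $e^{-m}$ and squared diameter at most $6m$. Therefore
$$\Lambda_n(s)\le m+6sm\le(1+6s)\kappa(u_n).$$
This completes the proof of Theorem 1. □

4.2. *When the Hellinger process suffices.* Let $\Lambda_n^h$ be defined like $\Lambda_n$, with $h_n$ in place of $d_n$. For independent, identically distributed observations, this is the transform used in [9].

THEOREM 2. *For every family and prior, $I(\Theta^*;Y^n)\ge E\Lambda_n^h(1)/4$. In addition:*

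1. *If $p_{\theta,t}\le Bp_{\theta',t}$ everywhere, for all $\theta$, $\theta'$ and $t$, then*
$$I(\Theta^*;Y^n)\le e(3+\log B)\,E\Lambda_n^h(1).$$

2. *Suppose that $Y$ has $A<\infty$ elements, and let $0<\eta\le1$. There is a strategy $M_\eta$ such that, for every process $P$ and every $n$,*
$$D_{KL}(P^n\|M_\eta^n)\le e\big(3+\log(A/\eta)\big)\big(E_P\Lambda_n^h(P,1)+2n\eta\big).$$

On a finite alphabet, taking $\eta=1/n$ shows that the Hellinger process determines $1+I(\Theta^*;Y^n)$ to within a factor of order $\log(An)$.

PROOF. The lower bound follows from Theorem 1 and $h_n\le d_n$.

For the upper bounds, use the notation of Lemma 1 and suppose that $p\le Bq$. For $z\ge1/B$,
$$z^{-\lambda}-1+\lambda(z-1)\le\lambda(1+\lambda)B^\lambda(z-1-\log z),$$
because both sides vanish with their first derivatives at $z=1$ and their second derivatives are ordered. We also need the familiar bound (compare [3])
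$$z-1-\log z\le(2+\log B)(1-\sqrt z)^2 .$$
For $z=x^2\ge1$, it follows by differentiating $2(x-1)^2-(x^2-1-2\log x)$. For $z=e^{-2x}\le1$, it follows because $(2+2x)(1-e^{-x})^2-(e^{-2x}-1+2x)$ has derivative $4x(e^{-x}-e^{-2x})\ge0$.

Choose $\lambda=1/(2+\log B)$, so that $B^\lambda\le e$. Then
$$Ez^{-\lambda}\le1+\lambda\int_{p=0}q+e(1+\lambda)\int_{p>0}(\sqrt p-\sqrt q)^2\le\exp\big[e(1+\lambda)H^2\big].$$
Lemma 2 therefore applies with $s=e$ and $\rho_n=h_n^2$. By Jensen's inequality, $\Lambda_n^h(P,e)\le e\Lambda_n^h(P,1)$. This proves part 1.

For part 2, let $M_\eta$ be the $\mu$-mixture of the processes with conditional probabilities $(1-\eta)p_{\theta,t}+\eta/A$. The same argument applies to these processes with $B=A/\eta$. By convexity, the smoothing adds at most $2n\eta$ to $h_n^2$. □

**5. Examples.** The first two examples explain the form of the path distance. The third evaluates the bounds for a family with no uniform mixing.

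EXAMPLE 1 (No fixed distance determines the risk). Let $\Theta=\{0,1\}^m$ and $n=4m-1$, with arithmetic modulo $2$. The observations begin with independent fair bits $v_1,\ldots,v_m,w_1,\ldots,w_{2m-1}$. The last $m$ observations are the bits of a word $c(\theta)$, each flipped independently with probability $1/4$. Consider the two families defined by
$$c_i(\theta)=w_i\sum_jv_j\theta_j\qquad\text{and}\qquad c_i(\theta)=v_1\sum_jw_{i+j-1}\theta_j .$$

Fix $\theta\ne\theta'$. In both families, $c(\theta)-c(\theta')$ is a fair bit times an independent uniform word. (In the second family, each successive coordinate of the word involves a new bit of $w$.) The joint law under $P_\theta$ of the sequences $r_t(\theta,\theta')$ and $d_t(\theta,\theta')$ is consequently the same in the two families. In particular, so are all pairwise Hellinger distances, relative entropies and Rényi divergences.

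In the first family, only two words are possible once $v$ and $w$ are known. Hence $R_n\le\log2$.

In the second family, take the uniform prior. Each coordinate in which two words differ contributes $2-\sqrt3>1/4$ to $h_n^2$. Given $v_1=1$, the mean of $\int e^{-d_n^2}d\mu$ is thus at most
$$2^{-m}+\Big(\frac{1+e^{-1/4}}2\Big)^m\le2\,(0.9)^m .$$
Jensen's inequality and Theorem 1 give $R_n\ge(m/10-1)/8$.

The two families differ only in how the distances between different pairs vary together. This is why the expectation in Theorem 1 stands outside the logarithm.

EXAMPLE 2 (The term $\psi$ cannot be omitted). Let $\Theta=\{1,\ldots,n+1\}$. The observations are independent, equal to $\theta$ with probability $1/n$ and to $0$ otherwise. Then $h_n^2=2$ for all distinct pairs, so $\Lambda_n^h(1)\le2$. However, the sample reveals $\theta$ with probability at least $1-1/e$. Under the uniform prior, the mutual information is therefore at least $(1-1/e)\log(n+1)$. The path distance registers this by becoming infinite as soon as $\theta$ appears.

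The envelope of this family has total mass $2$ for every $n$. Thus the logarithm in part 2 of Theorem 2 is necessary, and so is the one in [9, Theorem 3] if the bound is to be uniform over such families.

EXAMPLE 3 (A random walk with unknown drift). A nearest-neighbor walk on $\{0,1,2,\ldots\}$ starts at $0$ and is reflected there. From $x\ge1$ it steps up with probability $1/2+\theta_x$. Let $\Theta$ consist of all sequences with $|\theta_x|\le x^{-a}/4$. We show that
$$R_n\asymp n^{1/(1+2a)}\quad\text{if }\tfrac12<a<1,\qquad\qquad R_n\asymp n^{1/(4a)}\quad\text{if }a>1. \tag{5}$$
The exponent drops from $1/3$ to $1/4$ as $a$ crosses $1$. The entropy of $\Theta$ in the supremum norm is of order $\varepsilon^{-1/a}$ and gives no sign of this change. Constants below may depend on $a$.

Let $L_n(x)$ be the number of steps taken from $x$. Then $d_n^2(\theta,\theta')\asymp\sum_xL_n(x)(\theta_x-\theta'_x)^2$. Let $\mu$ make the coordinates $x\le b$ independent and uniform, and fix the others. The Laplace transform factors, and throughout the support of $\mu$,
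$$\Lambda_n(\theta,1)\asymp\sum_{1\le x\le b}\log\big(1+L_n(x)x^{-2a}\big). \tag{6}$$
The walk is reversible, with conductance $c_x=\prod_{1\le y\le x}(1+2\theta_y)/(1-2\theta_y)$ on the edge from $x$ to $x+1$. We use standard facts about such walks [24].

For the upper bounds, take $b=\infty$ and apply part 2 of Theorem 1. For any integer $k\ge1$, the term indexed by $x$ in (6) is at most $L_n(x)k^{-2a}+2a\log^+(k/x)$. The sum is thus at most $nk^{-2a}+2ak$, which gives the first rate. If $a>1$, the conductances are bounded above and below uniformly in $\theta$, so the $t$-step transition probabilities are $O(t^{-1/2})$. Hence $E_\theta L_n(x)=O(\sqrt n)$, and Jensen's inequality in (6) gives the second rate.

For the lower bounds, let $b$ be the integer part of the rate claimed in (5), and fix $\theta_x=-x^{-a}/4$ for $x>b$. Since $\sum x^{-2a}<\infty$, Kolmogorov's inequality shows that, with prior probability at least $1/2$, we have $c_x\asymp1$ for all $x\le b$. Fix such a $\theta$.

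If $a<1$, an excursion from $0$ has mean length $2\sum_xc_x=O(b)$. If $a>1$, it reaches $\lceil\sqrt n\rceil$ with probability $O(n^{-1/2})$, and its mean duration until it does so or returns is $O(\sqrt n)$. By Markov's inequality, the first $N$ excursions end by time $n$ with probability at least $3/4$, where $N\asymp n/b$ in the first case and $N\asymp\sqrt n$ in the second. In both cases $N\asymp b^{2a}$, so $N/b\to\infty$.

The number of visits to a site $x\le b$ in one excursion has mean $c_{x-1}+c_x\asymp1$. Given that it is positive, it is geometric with mean $O(b)$, so its variance is $O(b)$. By Chebyshev's inequality, for large $n$ each term in (6) exceeds a positive constant with probability at least $1/2$. Part 1 of Theorem 1 now gives (5).

**6. Almost sure growth of the regret.** Since the bounds of Theorem 1 are uniform in time, they give limit theorems with no loss from a union bound over $n$. Let $d_\infty=\lim_nd_n$.

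COROLLARY 1. *Write $r_n=r_n(\Theta^*,M)$. The following hold almost surely.*

1. *The sequence $r_n$ is bounded if and only if $\mu\{\theta:d_\infty(\Theta^*,\theta)<\infty\}>0$.*

2. *If $r_n$ is unbounded, then*
$$\frac17\le\liminf_{n\to\infty}\frac{r_n}{\Lambda_n(1)}\le\limsup_{n\to\infty}\frac{r_n}{\Lambda_n(1)}\le5 .$$

3. *If, in addition, $\Lambda_n(s)\sim\Lambda_n(1)$ for every $s>0$, then $r_n\sim\Lambda_n(1)$.*

PROOF. Almost surely, for each rational $s>0$, the inequalities in parts 2 and 3 of Theorem 1 hold with some finite $\gamma$. Also $r_n$ is finite, and hence so is $\Lambda_n(s)$. Part 1 follows because $\Lambda_n(1)$ increases to $-\log\int e^{-d_\infty^2}d\mu$. When this limit is infinite, $r_n\to\infty$ and $\kappa(r_n+2\gamma)\sim r_n$. Taking $s=1$ proves part 2. For part 3, let $s\to0$ in the lower bound and $s\to\infty$ in the upper bound. □

For instance, suppose that along the observed path $d_n^2(\theta^*,\theta)\asymp A_n\rho^2(\theta^*,\theta)$, uniformly in $\theta$. Here $\rho$ is a fixed metric and $A_n\to\infty$ may be random. If the $\rho$-ball of radius $\varepsilon$ about $\theta^*$ has mass $\varepsilon^{D+o(1)}$ with $D>0$, then part 3 gives $r_n\sim(D/2)\log A_n$. If the negative logarithm of its mass is of order $\varepsilon^{-\alpha}$, then part 2 gives $r_n\asymp A_n^{\alpha/(\alpha+2)}$. These are the rates of [9], with a random clock in place of the sample size.

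**7. Bounds on minimax risk using random covering numbers and metric entropy.** It is tempting to use the ordinary covering numbers of $(\Theta,d_n)$, computed separately on each path. These can be far too small. Let $P_\theta$ output the word $\theta\in\{0,1\}^n$, and let it forecast a fair coin after any departure from that word. On each path the family has at most $n+1$ distinguishable members, yet $R_n=n\log2$.

The remedy is to choose the net before the path is seen, while allowing the choice of the nearest point to depend on the path.

DEFINITION 2. A *net* is a sequence $\theta_1,\theta_2,\ldots$ in $\Theta$, with repetitions allowed. The *cost* of $\theta$ relative to the net, and the *entropy functional* of the family, are
$$K_n(\theta,s)=\min_{j\ge1}\big\{\log j+s\,d_n^2(\theta,\theta_j)\big\},\qquad\mathscr K_n(s)=\inf_{\text{nets}}\ \sup_{\theta\in\Theta}E_\theta K_n(\theta,s).$$

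If $d_n^2=n\rho^2$ for a fixed metric $\rho$ with covering numbers $\mathscr N_\varepsilon$, then $\mathscr K_n(1)$ is within a factor $2$ of the classical expression $\inf_\varepsilon\{\log\mathscr N_\varepsilon+n\varepsilon^2\}$.

The next theorem converts nets into strategies and strategies into nets. It involves no prior and has no exceptional parameter values.

THEOREM 3.

1. *For every net there is a strategy $Q$ with the following properties for all $\theta\in\Theta$ and $s,\gamma>0$. With $P_\theta$-probability at least $1-e^{-\gamma}$,*
$$r_n(\theta,Q)\le(1+4/s)\,\kappa\big(K_n(\theta,s)\big)+4\gamma/s\qquad\text{for all }n.$$
*Moreover, $D_{KL}(P_\theta^n\|Q^n)\le(1+4/s)\,\kappa\big(E_\theta K_n(\theta,s)\big)$.*

2. *For every strategy $Q$ and every finite horizon $T$ there is a net with the following properties for all $\theta\in\Theta$ and $s,\gamma>0$. Put $u_n=r_n(\theta,Q)+2\gamma$. With $P_\theta$-probability at least $1-2e^{-\gamma}$, for all $n\le T$ we have $u_n\ge0$ and there is a $j$ with*
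$$\log j\le\kappa(u_n),\qquad d_n^2(\theta,\theta_j)\le6\kappa(u_n). \tag{7}$$
*Moreover, for $n\le T$,*
$$E_\theta K_n(\theta,s)\le(1+6s)\,\kappa\big(D_{KL}(P_\theta^n\|Q^n)+4\big). \tag{8}$$

None of these bounds depends on $T$. To achieve this, we regard the paths as voters who rank the parameters by how long they remain close to $Q$. We then need a small committee that no outsider defeats on many ballots. Such committees are known to exist for finite elections [5, 14]. The version that we need is proved in the Appendix, using the lottery argument of [5].

LEMMA 4. *Let $f_\theta$, $\theta\in\Theta$, be measurable functions from a probability space $(\Omega,Q)$ to $\{0,\ldots,T\}$. Write $f_S=\max_{\theta\in S}f_\theta$. For all integers $k,N\ge1$, there is a nonempty $S\subseteq\Theta$ with at most $kN$ elements such that*
$$Q\{f_\theta>f_S\}\le2/k+2^{-N}\qquad\text{for every }\theta\in\Theta .$$

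PROOF OF THEOREM 3. For part 1, note that $\sum_jj^{-1}(1+\log j)^{-2}\le2$. There is therefore a prior that gives $\theta_j$ mass at least $[2j(1+\log j)^2]^{-1}$. For this prior, $\Lambda_n(\theta,s)\le\kappa(K_n(\theta,s))$. Let $Q$ be its mixture, and apply part 2 of Theorem 1 and the concavity of $\kappa$.

For part 2, fix $m\ge1$ and let $f_\theta$ be the largest $n\le T$ with $\theta\in G_{m,n}$. Lemma 4, with $k=\lceil4e^m\rceil$ and $N=3m$, provides a set $S_m$ of at most $15me^m$ points such that
$$Q\{f_\theta>f_{S_m}\}\le e^{-m}\qquad\text{for every }\theta .$$
Let $\sigma_m$ be the first $n\le T$ at which $S_m\cap G_{m,n}$ is empty, and let $\sigma_m=\infty$ if there is no such time. The event $\{\sigma_m<\infty,\ \theta\in G_{m,\sigma_m}\}$ is exactly $\{f_\theta>f_{S_m}\}$. Thus (3) holds whenever $\pi$ is a point mass.

Form the net by listing $S_1,S_2,\ldots$ in order. The members of $S_m$ then have indices at most $24me^m$. On the event of Lemma 3, let $n\le T$, suppose that $u_n$ is finite, and let $m$ be the integer specified there. Both $\theta$ and some $\theta_j\in S_m$ lie in $G_{m,n}$. Since $m\le u_n+2\log(1+u_n)+5\le5(1+u_n)$,
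$$d_n^2(\theta,\theta_j)\le6m\le6\kappa(u_n),\qquad\log j\le m+\log(24m)\le\kappa(u_n).$$
This proves (7).

To prove (8), assume that the risk is finite and write $r_n=r_n(\theta,Q)$. Let $\Gamma$ be the least $\gamma\ge0$ for which
$$r_n+2\gamma\ge0\qquad\text{and}\qquad K_n(\theta,s)\le(1+6s)\kappa(r_n+2\gamma).$$
By (7), $P_\theta\{\Gamma>\gamma\}\le2e^{-\gamma}$, so $E_\theta\Gamma\le2$. Jensen's inequality gives (8). □

Optimizing over nets in part 1 and over strategies in part 2 gives the characterization of the minimax risk.

THEOREM 4. *For every family of processes, every $n$ and every $s>0$,*
$$R_n\le(1+4/s)\,\kappa\big(\mathscr K_n(s)\big)\qquad\text{and}\qquad\mathscr K_n(s)\le(1+6s)\,\kappa(R_n+4).$$
*In particular, $1+R_n\asymp1+\mathscr K_n(1)$ with universal constants. If $\mathscr K_n(1)$ is finite and tends to infinity, and $\mathscr K_n(s)\sim\mathscr K_n(1)$ for every $s>0$, then $R_n\sim\mathscr K_n(1)$.*

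The last assertion follows by letting $s\to\infty$ and $s\to0$, as in Corollary 1.

For quantiles of the regret, a single covering number suffices. Let $\mathscr N_n(\varepsilon,\delta)$ be the least size of a finite set $S\subseteq\Theta$ such that $P_\theta\{d_n(\theta,S)>\varepsilon\}\le\delta$ for all $\theta$, or $\infty$ if there is no such set. Define the critical radius
$$\varepsilon_n(\delta)=\inf\{\varepsilon>0:\ \log\mathscr N_n(\varepsilon,\delta)\le\varepsilon^2\}.$$
Let $R_n(\delta)$ be the infimum of the $x\ge0$ for which some strategy satisfies $P_\theta\{r_n(\theta,Q)>x\}\le\delta$ for all $\theta$.

COROLLARY 2. *For all $\delta,\gamma>0$,*
$$R_n(\delta+e^{-\gamma})\le10\,\varepsilon_n^2(\delta)+4\gamma,\qquad\varepsilon_n^2(\delta+2e^{-\gamma})\le6\,\kappa\big(R_n(\delta)+2\gamma\big).$$

PROOF. Suppose that $\log\mathscr N_n(\varepsilon,\delta)\le\varepsilon^2$, and put the uniform prior on a smallest cover. Then $\Lambda_n(\theta,1)\le2\varepsilon^2$ with probability at least $1-\delta$. Part 2 of Theorem 1 gives the first inequality.

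Conversely, suppose that $Q$ attains the level $x$, and let $y=\kappa(x+2\gamma)$. By (7), the first $\lfloor e^y\rfloor$ points of its net form a cover of squared radius $6y$, with failure probability at most $\delta+2e^{-\gamma}$. □

Finally, we determine which rates a single strategy can attain over an infinite horizon. Part 2 below gives a metric criterion for the existence of universal codes, both pointwise and uniformly (see [6]). It is a necessary and sufficient replacement for the separability condition of [20].

THEOREM 5.

1. *Let $a_n\to\infty$. There is a strategy with risk $O(a_n)$ at every $\theta$ if and only if there is a net with $E_\theta K_n(\theta,1)=O(a_n)$ at every $\theta$.*

2. *Let $Y$ be finite. There is a strategy with risk $o(n)$ at every $\theta$ if and only if there is a net such that, for every $\theta$,*
$$\frac1n\min_{j\ge1}\big\{\log j+h_n^2(\theta,\theta_j)\big\}\to0\quad\text{in }P_\theta\text{-probability}. \tag{9}$$

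*Both equivalences remain true when uniformity in $\theta$ is required on each side.*

PROOF. Let $Q$ be a strategy, and let $g(n)$ be any nondecreasing, unbounded sequence of positive integers. For each $i$, take the net of Theorem 3 for a horizon that includes every $n$ with $g(n)\le i$. Merge these nets by placing the $j$th point of the $i$th net in position $2^{i-1}(2j-1)$. By (8), the merged net satisfies
$$E_\theta K_n(\theta,1)\le g(n)+7\kappa\big(D_{KL}(P_\theta^n\|Q^n)+4\big)\qquad\text{for all }\theta\text{ and }n .$$
Since $g$ may grow as slowly as we wish and $h_n\le d_n$, this proves necessity in both parts. Sufficiency in part 1 is contained in Theorem 3.

For sufficiency in part 2, let $K_n^h$ be the minimum in (9). Since $K_n^h\le2n$, condition (9) implies that $E_\theta K_n^h=o(n)$. Put the prior from the proof of Theorem 3 on the net, and let $Q=\sum_{i\ge1}2^{-i}M_{1/i}$, where $M_\eta$ is the strategy of Theorem 2. For every $i$,
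$$D_{KL}(P_\theta^n\|Q^n)\le i\log2+e\big(3+\log(Ai)\big)\big(\kappa(E_\theta K_n^h)+2n/i\big).$$
Divide by $n$, let $n\to\infty$, and then let $i\to\infty$. All of the estimates preserve uniformity in $\theta$. □

**8. Discussion and open problems.** Cumulative relative entropy risk is a metric quantity for every dominated family of processes. The assumptions of [9] serve to replace the random metric by a fixed one. Independence and identical distribution make the Hellinger process deterministic, and the tail condition allows the term $\psi$ to be exchanged for a logarithmic factor. Examples 1 and 2 show that neither simplification is available in general.

The theorems do not remove the need to understand the paths. As Example 3 illustrates, an application requires estimates of how often the process visits the situations in which its forecasts differ. These estimates need only be accurate up to constant factors.

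We have not tried to optimize the constants, and outside the slowly varying case the results give orders of growth rather than leading coefficients. It would be interesting to know the best constants in Theorem 1, and to extend it to general semimartingale models in continuous time. Our bounds also concern data drawn from the model. The regret on the worst individual sequence can be of larger order [7], and its characterization is a separate problem.

## APPENDIX

PROOF OF LEMMA 4. Work in the $L^2$ space of $\Omega\times\{0,\ldots,T\}$, with the product of $Q$ and counting measure. For $\theta\in\Theta$, and for nonempty sets $S$ of at most $k$ points, put
$$a_\theta(\omega,t)=\mathbf 1_{\{f_\theta(\omega)>t\}},\qquad b_S(\omega,t)=\mathbf 1_{\{f_S(\omega)=t\}} .$$
Then $\langle a_\theta,b_S\rangle=Q\{f_\theta>f_S\}$. Let $\mathscr A$ and $\mathscr B$ be the convex hulls of these two families. They are bounded, so their norm closures are weakly compact. The minimax theorem for weakly compact convex sets, together with norm continuity of the inner product, gives
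$$\inf_{b\in\mathscr B}\sup_{a\in\mathscr A}\langle a,b\rangle=\sup_{a\in\mathscr A}\inf_{b\in\mathscr B}\langle a,b\rangle .$$

An element of $\mathscr A$ is the mean of $a_\theta$ under a finitely supported distribution. Against it, let $S$ consist of $k$ independent draws from the same distribution. For each $\omega$, a specified one of $k+1$ exchangeable values strictly exceeds all the others with probability at most $1/(k+1)$. The value of the game is therefore at most $1/(k+1)$. Hence there is a random set $S$, taking finitely many values, such that
$$E_S\,Q\{f_\theta>f_S\}\le1/k\qquad\text{for every }\theta .$$

Let $g(\omega)$ be the smallest median of $f_S(\omega)$. If $f_\theta(\omega)>g(\omega)$, then $f_\theta(\omega)>f_S(\omega)$ with probability at least $1/2$. Thus $Q\{f_\theta>g\}\le2/k$ for every $\theta$.

Now let $U$ be the union of $N$ independent copies of $S$. For each $\omega$, the probability that $f_U(\omega)<g(\omega)$ is at most $2^{-N}$. Some realization of $U$ therefore satisfies $Q\{f_U<g\}\le2^{-N}$. This realization has at most $kN$ elements, and for every $\theta$,
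$$Q\{f_\theta>f_U\}\le Q\{f_\theta>g\}+Q\{f_U<g\}\le2/k+2^{-N}.\qquad\square$$
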